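\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof that Squared-Exponential Kernels\\ for Functional Data are Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short real-variable proof of the theorem of Wynne and Duncan that the kernel $\exp(-\frac12\norm{T(x)-T(y)}^{2})$ is characteristic whenever $T$ is a continuous injection of a Polish space into a real, separable Hilbert space. The proof rests on Pythagoras' theorem and on the fact that a Gaussian density is the convolution square of the one with half its variance. It needs no Fourier or Laplace transform, analytic continuation, Stone--Weierstrass theorem or descriptive set theory. The same two identities determine when the associated Maximum Mean Discrepancy (MMD) metrises weak convergence.
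\end{abstract}

\section{Introduction}\label{sec:introduction}

Kernel two-sample tests \citep{Gretton2012} compare two probability distributions by mapping them into a reproducing kernel Hilbert space and measuring the distance between the images, which is called the \emph{Maximum Mean Discrepancy}. Such a test can detect every alternative only when the map is injective, in which case the kernel is called \emph{characteristic}. For translation invariant kernels on $\bbR^{d}$ this property can be read off the spectral measure \citep{Sriperumbudur2010}. Functional data, however, lie in infinite dimensional spaces, where the squared-exponential kernel has no spectral measure on the space itself.

\citet{Christmann2010} treated this kernel on compact subsets of a Hilbert space, and \citet{Hayati2020} on the space of finitely supported sequences. The result that concerns us is the main theorem of \citet[Theorem 4]{Wynne2022}: the squared-exponential kernel, composed with any continuous injection $T$ of a Polish space into a real, separable Hilbert space, is characteristic. Their proof approximates the identity by trace class operators, controls characteristic functions through the Minlos--Sazonov theorem, and bounds the Gaussian measure of an ellipsoid from below, uniformly along the approximation. The Lusin--Souslin theorem then deals with $T$.

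We know of two other proofs, both of which cover signed measures. \citet[Theorems 3.2 and 4.2]{Guella2020} works with Radon measures and a version of the Stone--Weierstrass theorem for integrable functions. The simplest earlier proof known to us, and the closest to ours, is that of \citet[Theorem 3.1]{Ziegel2024}. They reweight the measures so that the embedding becomes a moment generating function, project onto finite dimensional subspaces, and quote the uniqueness theorem for moment generating functions on $\bbR^{d}$. That theorem carries the analytic content of their argument.

Our aim is a proof that is short without resting on any such uniqueness or approximation theorem. We make two contributions.
\begin{enumerate}
\item We prove the theorem of Wynne and Duncan in full, signed measures included, from one Gaussian integral and basic measure theory.
\item As a by-product, we show that the MMD of their kernel metrises weak convergence exactly when $T$ is a homeomorphism onto its image.
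\end{enumerate}

Section \ref{sec:measures} fixes notation for measures and Section \ref{sec:RKHS} recalls mean embeddings. Section \ref{sec:kernel} states the theorem, explains the proof and compares it with the earlier ones. Section \ref{sec:weak} treats weak convergence and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix, and that of the main theorem is contained in Subsection \ref{app:kernel}.

\section{Measures on Polish and Hilbert Spaces}\label{sec:measures}

For a Polish space $\calX$ let $\calM(\calX)$ be the finite signed Borel measures on $\calX$ and $\calP(\calX)$ the Borel probability measures. The push-forward of $\mu$ by a map $T$ is written $T_{\#}\mu$, and $w\mu$ is the measure with density $w$ with respect to $\mu$. We use two textbook facts about $\mu\in\calM(\calX)$, which follow by applying \citet[Theorems 1.1--1.3]{Billingsley1999} to the positive and negative parts of $\mu$.
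\begin{enumerate}
\item[(M1)] If $\int f\,d\mu=0$ for every bounded, continuous $f$ then $\mu=0$.
\item[(M2)] If $\mu(K)=0$ for every compact $K$ then $\mu=0$, because finite Borel measures on a Polish space are inner regular with respect to compact sets.
\end{enumerate}

Every real, separable Hilbert space is isometric to a closed subspace of $\ell^{2}$, whose norm we denote by $\norm{\cdot}$. We identify $\bbR^{d}$ with the span of the first $d$ coordinate vectors of $\ell^{2}$ and write $\pi_{d}$ for the orthogonal projection onto it, so that $\pi_{d}y\to y$ for every $y\in\ell^{2}$.

On $\bbR^{d}$ let $g_{t}(a)=(2\pi t)^{-d/2}e^{-\norm{a}^{2}/(2t)}$ be the density of $\calN(0,tI)$. Completing the square gives $g_{s}*g_{t}=g_{s+t}$. For $\lambda\in\calM(\bbR^{d})$ the function $(g_{t}*\lambda)(a)=\int g_{t}(a-x)\,d\lambda(x)$ is bounded, continuous and integrable.

\section{Mean Embeddings and Maximum Mean Discrepancy}\label{sec:RKHS}

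Let $k$ be a bounded, continuous, positive definite kernel on a Polish space $\calX$, with reproducing kernel Hilbert space $\calH_{k}$. The \emph{mean embedding} of $\mu\in\calM(\calX)$ is the function $\Phi_{k}\mu=\int k(\cdot,x)\,d\mu(x)$. It belongs to $\calH_{k}$ and the reproducing property gives
\begin{align}
\norm{\Phi_{k}\mu}_{\calH_{k}}^{2}=\int\!\!\int k(x,y)\,d\mu(x)\,d\mu(y),\label{eq:norm}
\end{align}
see for example \citet[Section 2.1]{Ziegel2024}. For $P,Q\in\calP(\calX)$ one sets $\MMD_{k}(P,Q)=\norm{\Phi_{k}(P-Q)}_{\calH_{k}}$. The kernel is \emph{characteristic} if $\Phi_{k}$ is injective on $\calP(\calX)$, equivalently if $\MMD_{k}$ is a metric.

\section{Characteristic Kernels on Function Spaces}\label{sec:kernel}

From now on $\calX$ is a Polish space and $\calY$ is a real, separable Hilbert space.

\subsection{The Squared-Exponential Kernel}

We follow the terminology of \citet{Wynne2022}.

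\begin{definition}
Call $T\colon\calX\to\calY$ admissible when it is continuous (hence Borel measurable) and injective. The associated SE-$T$ kernel is
\begin{align*}
k_{T}(x,y)=e^{-\frac12\norm{T(x)-T(y)}_{\calY}^{2}}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
If $\calX$ is a Polish space, $\calY$ is a real, separable Hilbert space and $T\colon\calX\to\calY$ is admissible, then $\Phi_{k_{T}}$ is injective on $\calM(\calX)$. In particular the SE-$T$ kernel is characteristic.
\end{theorem}

The starting point is the familiar case $\calX=\calY=\bbR^{d}$, $T=I$, which we prove directly.

\begin{lemma}\label{lem:halving}
If $\lambda\in\calM(\bbR^{d})$ and $g_{1}*\lambda=0$ then $\lambda=0$.
\end{lemma}

The reason is the identity
\begin{align}
\int_{\bbR^{d}}(g_{t/2}*\lambda)(a)^{2}\,da=\int_{\bbR^{d}}(g_{t}*\lambda)\,d\lambda.\label{eq:halving}
\end{align}
A measure that is annihilated by smoothing at variance $t$ is therefore annihilated at variance $t/2$, and so at arbitrarily small variances.

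The step to infinite dimensions is Pythagoras' theorem. For $a\in\bbR^{d}$ and $y\in\ell^{2}$,
\begin{align}
e^{-\frac12\norm{a-y}^{2}}=e^{-\frac12\norm{a-\pi_{d}y}^{2}}\,w_{d}(y),\qquad w_{d}(y):=e^{-\frac12\norm{y-\pi_{d}y}^{2}}.\label{eq:pythagoras}
\end{align}
Thus the mean embedding of a measure on $\ell^{2}$, restricted to $\bbR^{d}$, is exactly the mean embedding of a measure on $\bbR^{d}$. The remaining coordinates contribute only the weight $w_{d}$, which tends to $1$ as $d\to\infty$.

\subsection{Comparison with Earlier Proofs}

The individual ingredients are not new. Halving $t$ is the classical way to see that a self-adjoint semigroup is injective, and is a relative of the logarithmic convexity proof of backward uniqueness for the heat equation \citep[Section 2.3.4]{Evans2010}. A limit over the first $d$ coordinates occurs in \citet{Wynne2022}, and the passage from $f\circ\pi_{d}$ to $f$ by dominated convergence is used in \citet[Lemma 3.3]{Ziegel2024}. Inner regularity is central to \citet{Guella2020}. What we add is the observation that \eqref{eq:halving} and \eqref{eq:pythagoras} together suffice. Relative to \citet{Ziegel2024} this simplifies the proof in three places.

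First, the uniqueness theorem for moment generating functions disappears. After reweighting, that theorem already contains Lemma \ref{lem:halving}. Its usual proof extends the transform holomorphically, applies the identity theorem, and then appeals to uniqueness for Fourier transforms, which is commonly proved by Gaussian smoothing. Identity \eqref{eq:halving} leads straight to the smoothing step and makes the rest unnecessary.

Second, the measure does not have to be split, converted into a pair of probability measures with exponential moments, and converted back. We work with one signed measure and bounded integrands throughout, and the weight $w_{d}$ is removed by the same limit that removes the projection.

Third, the map $T$ is handled in \citet{Wynne2022} by the Lusin--Souslin theorem \citep[Theorem 15.1]{Kechris1995} and in \citet[Section 4.1]{Ziegel2024} by a theorem of Purves, in both cases to show that $T$ sends Borel sets to Borel sets. We only need that it sends compact sets to compact sets.

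\begin{remark}
The third simplification loses no generality, since the proof also covers Borel measurable injections $T$. Indeed, by Lusin's theorem \citep[Theorem 17.12]{Kechris1995}, every Borel set is approximated from within, in $\abs{\mu}$-measure, by compact sets on which $T$ is continuous. The last step of the proof applies to each of these sets.
\end{remark}

\section{MMD and Weak Convergence}\label{sec:weak}

\citet[Theorem 9]{Wynne2022} show that convergence in MMD implies weak convergence for sequences assumed to be tight, and \citet{SimonGabriel2023} study metrisation on locally compact spaces. Since \eqref{eq:halving} and \eqref{eq:pythagoras} are identities, they apply to embeddings that are small as well as to those that vanish. This allows the tightness assumption to be dropped for SE-$T$ kernels in the following sense. The result plays no part in the proof of Theorem \ref{thm:main}.

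\begin{theorem}\label{thm:weak}
Let $T$ be admissible and $P_{n},P\in\calP(\calX)$. Then $\MMD_{k_{T}}(P_{n},P)\to0$ if and only if $T_{\#}P_{n}\to T_{\#}P$ weakly. Consequently $\MMD_{k_{T}}$ metrises weak convergence on $\calP(\calX)$ if and only if $T$ is a homeomorphism onto its image.
\end{theorem}

For example, on an infinite dimensional, separable Hilbert space the choice $T=I$ metrises weak convergence, whereas no injective compact operator $T$ does.

\section{Conclusion}\label{sec:conclusion}

That the SE-$T$ kernel separates all probability distributions follows from two properties of the Gaussian function: it factorises over orthogonal subspaces, and it is the convolution square of a narrower Gaussian. No spectral representation is involved, so the absence of a spectral measure in infinite dimensions causes no difficulty. The same two properties identify the topology of the MMD.

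{\small
\begin{thebibliography}{11}

\bibitem[Billingsley(1999)]{Billingsley1999}
P.~Billingsley.
\newblock \emph{Convergence of Probability Measures}.
\newblock Wiley, second edition, 1999.

\bibitem[Christmann and Steinwart(2010)]{Christmann2010}
A.~Christmann and I.~Steinwart.
\newblock Universal kernels on non-standard input spaces.
\newblock In \emph{Advances in Neural Information Processing Systems 23}, 2010.

\bibitem[Evans(2010)]{Evans2010}
L.~C. Evans.
\newblock \emph{Partial Differential Equations}.
\newblock American Mathematical Society, second edition, 2010.

\bibitem[Gretton et~al.(2012)]{Gretton2012}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
\newblock A kernel two-sample test.
\newblock \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Guella(2020)]{Guella2020}
J.~C. Guella.
\newblock On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces.
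\newblock arXiv:2007.14697, 2020.

\bibitem[Hayati et~al.(2020)]{Hayati2020}
S.~Hayati, K.~Fukumizu, and A.~Parvardeh.
\newblock Kernel mean embedding of probability measures and its applications to functional data analysis.
\newblock arXiv:2011.02315, 2020.

\bibitem[Kechris(1995)]{Kechris1995}
A.~S. Kechris.
\newblock \emph{Classical Descriptive Set Theory}.
\newblock Springer, 1995.

\bibitem[Simon-Gabriel et~al.(2023)]{SimonGabriel2023}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey.
\newblock Metrizing weak convergence with maximum mean discrepancies.
\newblock \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Sriperumbudur et~al.(2010)]{Sriperumbudur2010}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet.
\newblock Hilbert space embeddings and metrics on probability measures.
\newblock \emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

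\bibitem[Wynne and Duncan(2022)]{Wynne2022}
G.~Wynne and A.~B. Duncan.
\newblock A kernel two-sample test for functional data.
\newblock \emph{Journal of Machine Learning Research}, 23(73):1--51, 2022.
\newblock Results are numbered as in arXiv:2008.11095.

\bibitem[Ziegel et~al.(2024)]{Ziegel2024}
J.~Ziegel, D.~Ginsbourger, and L.~D\"umbgen.
\newblock Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures.
\newblock \emph{Bernoulli}, 30(2), 2024.
\newblock Results are numbered as in arXiv:2206.07588.

\end{thebibliography}
}

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:kernel}}\label{app:kernel}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:halving}}]
Integrating $\int g_{t/2}(a-x)g_{t/2}(a-y)\,da=g_{t}(x-y)$ against $d\lambda(x)\,d\lambda(y)$ gives \eqref{eq:halving} for every $\lambda\in\calM(\bbR^{d})$, where Fubini's theorem applies since $g_{t}$ is bounded. So if $g_{t}*\lambda$ vanishes identically then so does the continuous function $g_{t/2}*\lambda$. By induction $g_{t}*\lambda=0$ for all $t=2^{-j}$, $j\in\bbN$. For bounded, continuous $f$ the functions $(g_{t}*f)(x)=\int f(x+\sqrt{t}z)g_{1}(z)\,dz$ converge boundedly to $f(x)$ as $t\to0$. Hence, along $t=2^{-j}$,
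\[
\int f\,d\lambda=\lim_{t\to0}\int(g_{t}*f)\,d\lambda=\lim_{t\to0}\int f(a)\,(g_{t}*\lambda)(a)\,da=0,
\]
and $\lambda=0$ by (M1).
\end{proof}

Identity \eqref{eq:halving} also confirms that $k(y,z)=e^{-\frac12\norm{y-z}^{2}}$ is positive definite on $\ell^{2}$, and hence that $k_{T}$ is a kernel: take $t=1$ and $\lambda=\sum_{i=1}^{N}c_{i}\delta_{\pi_{d}y_{i}}$ to get $\sum_{i,j}c_{i}c_{j}k(\pi_{d}y_{i},\pi_{d}y_{j})\geq0$, and let $d\to\infty$. From here on $k$ denotes this kernel.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We may take $\calY=\ell^{2}$. Suppose $\Phi_{k_{T}}\mu=0$ and set $\nu=T_{\#}\mu$. By \eqref{eq:norm} and a change of variables, $\norm{\Phi_{k}\nu}_{\calH_{k}}=\norm{\Phi_{k_{T}}\mu}_{\calH_{k_{T}}}=0$. So \eqref{eq:pythagoras} gives, for every $d\in\bbN$ and $a\in\bbR^{d}$,
\[
0=(\Phi_{k}\nu)(a)=\int e^{-\frac12\norm{a-\pi_{d}y}^{2}}\,w_{d}(y)\,d\nu(y).
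\]
By Lemma \ref{lem:halving} the measure $(\pi_{d})_{\#}(w_{d}\nu)$ is zero. Since $\pi_{d}y\to y$, $w_{d}(y)\to1$ and $0<w_{d}\leq1$, dominated convergence now gives, for every bounded, continuous $f\colon\ell^{2}\to\bbR$,
\[
\int f\,d\nu=\lim_{d\to\infty}\int f(\pi_{d}y)\,w_{d}(y)\,d\nu(y)=0.
\]
Thus $\nu=0$ by (M1). Finally, if $K\subset\calX$ is compact then $T(K)$ is compact, hence Borel, and $T^{-1}(T(K))=K$ by injectivity. Therefore $\mu(K)=\nu(T(K))=0$, and $\mu=0$ by (M2).
\end{proof}

\subsection{Proof for Section \ref{sec:weak}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:weak}}]
As above we may take $\calY=\ell^{2}$, and $\MMD_{k_{T}}(P_{n},P)=\MMD_{k}(T_{\#}P_{n},T_{\#}P)$. So for the first claim it is enough to consider $\calX=\ell^{2}$ and $T=I$. If $P_{n}\to P$ weakly then $P_{n}\otimes P_{n}$ and $P_{n}\otimes P$ converge weakly to $P\otimes P$ \citep[Theorem 2.8]{Billingsley1999}, and $\MMD_{k}(P_{n},P)\to0$ by \eqref{eq:norm}.

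Conversely, suppose $\MMD_{k}(P_{n},P)\to0$. The plan is to repeat the proof of Theorem \ref{thm:main} with estimates. Fix $d$ and set $\nu_{n}=P_{n}-P$ and $\lambda_{n}=(\pi_{d})_{\#}(w_{d}\nu_{n})$, which has total variation at most $2$. The reproducing property gives $\abs{(\Phi_{k}\nu_{n})(a)}\leq\MMD_{k}(P_{n},P)$, so $\norm{g_{1}*\lambda_{n}}_{\infty}\to0$ by \eqref{eq:pythagoras}. Moreover
\[
\norm{g_{3t/4}*\lambda_{n}}_{\infty}^{2}\leq\norm{g_{t/4}}_{L^{2}}^{2}\norm{g_{t/2}*\lambda_{n}}_{L^{2}}^{2}\leq2\norm{g_{t/4}}_{L^{2}}^{2}\norm{g_{t}*\lambda_{n}}_{\infty},
\]
where the first inequality is Cauchy--Schwarz and the second follows from \eqref{eq:halving}. Hence $\norm{g_{t}*\lambda_{n}}_{\infty}\to0$ for each $t=(3/4)^{j}$. For continuous, compactly supported $h\colon\bbR^{d}\to\bbR$,
\[
\Big\lvert\int h\,d\lambda_{n}\Big\rvert\leq2\norm{h-g_{t}*h}_{\infty}+\norm{h}_{L^{1}}\norm{g_{t}*\lambda_{n}}_{\infty}.
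\]
Letting $n\to\infty$ and then $j\to\infty$, and using the uniform continuity of $h$, we obtain
\begin{align}
\int h(\pi_{d}y)\,w_{d}(y)\,d\nu_{n}(y)\to0\quad\text{as }n\to\infty.\label{eq:vague}
\end{align}

Choose a continuous, compactly supported $\chi_{d}\colon\bbR^{d}\to[0,1]$ equal to $1$ on the ball of radius $d$ about the origin, and set $\varphi_{d}=(\chi_{d}\circ\pi_{d})w_{d}$. Then $0\leq\varphi_{d}\leq w_{d}\leq1$ and $\varphi_{d}\to1$ pointwise. Let $f\colon\ell^{2}\to[0,1]$ be $1$-Lipschitz. Using $\min(1,r)^{2}\leq4(1-e^{-r^{2}/2})$ with $r=\norm{y-\pi_{d}y}$,
\[
\abs{f-(f\circ\pi_{d})\varphi_{d}}\leq2(1-w_{d})^{1/2}+(1-\varphi_{d})\leq3(1-\varphi_{d})^{1/2}.
\]
Taking $h=f\chi_{d}$ in \eqref{eq:vague} gives $\int(f\circ\pi_{d})\varphi_{d}\,d\nu_{n}\to0$. Taking $h=\chi_{d}$ gives $\int(1-\varphi_{d})\,dP_{n}\to\int(1-\varphi_{d})\,dP$, since $P_{n}$ and $P$ have mass one. By Jensen's inequality,
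\[
\limsup_{n\to\infty}\Big\lvert\int f\,d\nu_{n}\Big\rvert\leq6\Big(\int(1-\varphi_{d})\,dP\Big)^{1/2},
\]
and the right hand side tends to $0$ as $d\to\infty$. After shifting and rescaling, $\int f\,dP_{n}\to\int f\,dP$ for all bounded Lipschitz $f$, so $P_{n}\to P$ weakly by the portmanteau theorem.

For the second claim, $P_{n}\to P$ weakly always implies $T_{\#}P_{n}\to T_{\#}P$ weakly, as $T$ is continuous. If $T$ is a homeomorphism onto its image then every open subset of $\calX$ is $T^{-1}(V)$ for some open $V\subset\calY$, so the converse follows from the open set criterion of the portmanteau theorem. Otherwise there are points with $T(x_{n})\to T(x)$ and $x_{n}\not\to x$. Then $\delta_{x_{n}}$ converges to $\delta_{x}$ in $\MMD_{k_{T}}$ but not weakly.
\end{proof}

\end{document}
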